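\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\overline{\mathbf{E}}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title[A large dam with fractional Brownian inflow]{Optimal control of a large dam with fractional Brownian inflow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam is fed by a fractional Brownian inflow with Hurst index $H\in(0,1)$. Damage costs accrue while its level, which is not reflected, lies outside an interval of large length $L$. The release rate varies between fixed bounds on either side of the mean inflow rate, and it may depend on the whole past of the inflow. We prove that the least long-run average cost is asymptotically equivalent to $A\exp(-KL^{2-2H})$, determine $K$ and $A$, and construct a forecast-based rule that is asymptotically optimal. There is one exception: for symmetric release bounds a phase transition occurs at $H=3/4$, where an extra factor $L^{1/8}$ appears. For $H>1/2$ we also prove that releasing according to a nondecreasing or Lipschitz function of the current level gives a strictly smaller exponent, and that $K$ remains the optimal exponent for linear long-memory inflows whose innovations are observed and have exponential moments.
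\end{abstract}
\maketitle

\section{\bf Introduction}

This paper is about a dam with two critical levels at a large distance $L$ from each other. Time spent below the lower level (drought) or above the upper level (flood) is charged, and the operator chooses the outflow so as to minimize the long-run average charge. Abramov \cite{A1} posed this problem for Poisson inflow and studied it as $L\to\infty$. He later added water costs and compound Poisson inflow \cite{A2,A3}. In these papers, as in the classical work on dam control \cite{AH,Fa,Zu}, the inflow has independent increments, and the optimum is sought in a parametric family of rules driven by the water level.

River flows, however, are persistent. This was found by Hurst \cite{Hu} in his study of reservoirs, and fractional Brownian motion \cite{MV} is the standard model of the phenomenon. With persistent inflow the past predicts the future, and the state of the control problem is infinite-dimensional. It is then natural to ask how reliable a large dam can be made by \emph{any} rule, which rule achieves this, and how much is lost by watching only the level.

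For fractional Brownian storage with a constant release rate, the overflow probability is well understood \cite{No,DO,HP}. The closest work on control is that of Ghosh, Roitershtein and Weerasinghe \cite{GRW}, who optimize a release rate that is kept constant in time. Adapted controls have been studied for quadratic costs \cite{DP} and for singular tracking with proportional costs \cite{Au}, and prediction is used in congestion control algorithms \cite{TP}. For ordinary Brownian motion, control with bounded velocity is classical \cite{BSW}. For $H\ne1/2$ we know of no earlier determination of the least damage cost, even on the logarithmic scale.

The model is as follows. Let $W$ be a two-sided Brownian motion, let $0<H<1$, and put
\[
B(t)=\sqrt{2H}\int_{-\infty}^{\infty}\big[(t-v)_+^{H-1/2}-(-v)_+^{H-1/2}\big]\,dW(v).
\]
The factor $\sqrt{2H}$ fixes the unit of volume. We have $\Var B(t)=V|t|^{2H}$, where $V=\Gamma(H+\frac12)^2/(\Gamma(2H)\sin\pi H)$. The history $\F_\tau$ of $W$ up to time $\tau\ge0$ coincides with that of $B$ (see \cite{GN,Pi}). The net inflow during $[0,\tau]$ is $\lambda\tau+B(\tau)$, and the release rate is $\lambda+u(\tau)$. A \emph{policy} is any progressively measurable process $u$ with values in $[-a_1,a_2]$, where $a_1,a_2>0$ are fixed. Taking $a_1=\lambda$ allows the outflow to be stopped. The level, counted from the lower critical level, is
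\[
Z(\tau)=Z(0)+B(\tau)-\int_0^\tau u(s)\,ds,
\]
with a given $Z(0)\in[0,L]$. For fixed $j_1,j_2>0$ put
\[
J(u)=\limsup_{S\to\infty}\frac1S\int_0^S\big[j_1\Prob\{Z(\tau)\le0\}+j_2\Prob\{Z(\tau)>L\}\big]d\tau,
\]
and let $J^*(L)=\inf_uJ(u)$. This is the criterion of \cite{A1} divided by $L$. In contrast with \cite{A1}, the level can fall below the lower critical level, which is thus not the bottom of the dam.

For $t=(t_1,t_2)\in[0,\infty)^2$ define $N(t)=1+a_1t_1+a_2t_2$ and
\begin{gather}
Q(t)=(t_1^H+t_2^H)^2+2H\int_0^\infty\big[(t_2+v)^{H-1/2}-(t_1+v)^{H-1/2}\big]^2dv,\label{Q}\\
I(t)=\frac{N(t)^2}{2Q(t)},\qquad K=\min_{t\neq0}I(t).\label{K}
\end{gather}
The variables $t_1$ and $t_2$ are the durations of a drought and of a flood that continue the same past. The operator cannot know which of the two will come, and \eqref{K} selects the most likely pair against which no level is safe. The results of the paper are the following.

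\smallskip
$\bullet$ We prove that $J^*(L)\sim A\exp(-KL^{2-2H})$ and give a formula for $A$. The only exception is the case $a_1=a_2$, $H=3/4$, where there is an additional factor $L^{1/8}$. For example, if $a_1=a_2$ and $H<3/4$, then
\[
J^*(L)\sim\sqrt{\frac{j_1j_2H(1-H)}{3/4-H}}\,\exp\Big\{-\frac{(a_1+a_2)^{2H}L^{2-2H}}{8H^{2H}(1-H)^{2-2H}}\Big\}.
\]

$\bullet$ An explicit rule, which compares the forecast risks of flood and drought, has cost $(1+o(1))J^*(L)$.

\smallskip
$\bullet$ For $H>1/2$ the best exponent among nondecreasing or Lipschitz functions of the current level is found, and it is strictly less than $K$.

\smallskip
$\bullet$ For $H>1/2$ the exponent $K$ is also optimal for linear long-memory inflows in discrete time whose innovations are observed and have exponential moments.

\smallskip
The proof uses two known devices. One is to treat the forecast for a fixed future date as a martingale, as in \cite{VZ}. The other is to bound the cost of all policies by applying test functions to occupation measures, as in \cite{CRT}. The main step is to show that, on the histories that determine the cost, the logarithm of the ratio of the two risks behaves like a one-dimensional controlled Brownian motion.

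Section 2 expresses the probabilities of drought and flood through forecasts. Section 3 solves the extremal problem \eqref{K}. Section 4 contains the asymptotic analysis, which is uniform over policies. The main theorems are stated and proved in Section 5, and Section 6 discusses them.

\section{\bf Forecasts and a representation of $p_1$ and $p_2$}

We measure time and volume in units of $L\ge1$. By self-similarity, the critical levels become $0$ and $1$, and
\[
Z(\tau)=Z(0)+\eps B(\tau)-\int_0^\tau u(s)\,ds,\qquad\eps=L^{H-1}.
\]
Put $a=a_1+a_2$, $v_1=a_1+u$ and $v_2=a_2-u$. Then $v_i\ge0$ and $v_1+v_2=a$. For $S\geq1$ and a process $Y$ write $\Eb Y=S^{-1}\int_0^S\E Y(\tau)\,d\tau$, and let
\[
p_1=\Eb\,\mathbf 1\{Z\le0\},\qquad p_2=\Eb\,\mathbf 1\{Z>1\}.
\]
Thus $J(u)=\limsup_{S\to\infty}(j_1p_1+j_2p_2)$. The standard normal density and tail are denoted by $\varphi$ and $\Pb$. We fix a small $\delta>0$, put $T=[\delta,1/\delta]$, and write $\|\cdot\|$ for the norm of $C^2(T)$. The positive constants $C$ and $c$ do not depend on $\eps$, $S$ or the policy.

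Let $m(t)=\E[B(t)\mid\F_0]$, so that $\Var m(t)=(V-1)t^{2H}$. The \emph{forecast} at time $\tau$ is
\[
h_\tau(t)=\eps\,\E[B(\tau+t)-B(\tau)\mid\F_\tau].
\]
Integration by parts gives a version that is smooth in $t>0$ and continuous in $\tau$. The function $h_\tau$ has the law of $\eps m$. The forecast error is independent of $\F_\tau$ and has variance $\eps^2t^{2H}$. For a level $x$ and a forecast $h$ define
\begin{gather*}
g_1(t;x,h)=\frac{x+a_1t+h(t)}{t^H},\qquad g_2(t;x,h)=\frac{1-x+a_2t-h(t)}{t^H},\\
\Pi_i(t)=\Pb(g_i/\eps),\qquad f_i(t)=\frac{\varphi(g_i/\eps)}{\eps t^H}.
\end{gather*}
When regarded as processes, functions of $(x,h)$ are evaluated at $(Z(\tau),h_\tau)$. Then $\Pi_1(t)$ is the conditional probability of drought at time $\tau+t$ under minimal release, and $\Pi_2(t)$ is that of flood under maximal release.

\begin{lem}\label{rep}
For every policy and $i=1,2$,
\begin{equation}\label{pi}
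\Eb\Big[v_i\int_Tf_i\,dt\Big]-\frac{C}{\eps S}\le p_i\le\Eb\Big[v_i\int_0^\infty f_i\,dt\Big]+\frac CS.
\end{equation}
Moreover, $\Eb\,\Pi_i(t)\le p_i+t/S$ for all $t>0$.
\end{lem}

\begin{proof}
Fix $s>0$ and let $t=s-\tau$. As a function of $\tau<s$, the numerator of $g_i(t)$ has the differential $-v_i\,d\tau-(-1)^i\eps\sqrt{2H}\,t^{H-1/2}dW$. In It\^o's formula for $\Pi_i(s-\tau)$, the second-order term cancels the contribution of the denominator $t^H$. Hence
\begin{equation}\label{dPi}
d\Pi_i(s-\tau)=f_i(t)\big[v_i\,d\tau+(-1)^i\eps\sqrt{2H}\,t^{H-1/2}dW(\tau)\big].
\end{equation}
Given $\F_{s-t}$, the variable $Z(s)$ is within $at$ of a normal variable with standard deviation $\eps t^H$. Letting $t\downarrow0$, we see that $Z(s)$ has no atoms. Therefore, as $\tau\uparrow s$, the bounded submartingale $\Pi_i(s-\tau)$ converges a.s.\ to the indicator of damage of type $i$ at time $s$. This gives the last assertion. It also shows that the probability of this damage equals
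\[
\E\,\Pi_i(s)\big|_{\tau=0}+\E\int_0^sv_if_i(s-\tau)\,d\tau.
\]
The first term is at most $\Pb(a_is^{1-H}/\sqrt V)$, which is integrable in $s$. Averaging over $s\in[0,S]$, and using $\int_Tf_i\,dt\le C/\eps$ for $\tau>S-1/\delta$, we obtain \eqref{pi}.
\end{proof}

Define the \emph{risks} $X_i$ and three related functions by
\begin{gather*}
X_i=\int_T\Pi_i(t)\,dt+e^{-2K/\eps^2},\qquad F_i=\int_Tf_i(t)\,dt=(-1)^i\partial_xX_i,\\
\Sigma_i=\sqrt{2H}\int_Tt^{-1/2}\varphi(g_i/\eps)\,dt,\qquad b_i=\Pi_i(1/\delta)-\Pi_i(\delta).
\end{gather*}
By \eqref{dPi} and the stochastic Fubini theorem,
\begin{equation}\label{dX}
dX_i=(v_iF_i+b_i)\,d\tau+(-1)^i\Sigma_i\,dW.
\end{equation}
For all real $x$ we have
\begin{equation}\label{crude}
\eps^2F_i+\eps\Sigma_i\le CX_i,\qquad\text{and}\qquad\eps^2|b_i|\le C(R_0)X_i\ \text{ if }\|h\|\le R_0.
\end{equation}
The first bound holds because $\varphi(y)\le C\eps^{-1}(\Pb(y)+e^{-2K/\eps^2})$ for all $y$. For the second, if $x$ is bounded, then $g_i$ is bounded and Lipschitz on $T$, so $\Pi_i$ changes by a bounded factor over an interval of length $\eps^2$. If $|x|$ is large, then either $\Pi_i\ge1/2$ throughout $T$ or $\Pi_i\le e^{-2K/\eps^2}$ throughout $T$.

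Finally, both $\varphi(y)$ and $\Pb(y)$ are at most $e^{-y_+^2/2}=\inf_{r\ge0}e^{r^2/2-ry}$. Taking the expectation before the infimum, we find that for $h=\eps m$ and fixed $x\in[0,1]$,
\begin{equation}\label{chern}
\E\exp\Big\{-\frac{g_i(t;x,h)_+^2}{2\eps^2}\Big\}\le\exp\Big\{-\frac{g_i(t;x,0)^2}{2V\eps^2}\Big\}.
\end{equation}

\section{\bf The extremal problem}

Let $\nu$ be a standard normal variable independent of $W$, and put
\[
G(t)=m(t_2)-m(t_1)+\nu(t_1^H+t_2^H).
\]
Then $Q(t)=\Var G(t)$. Let $\Theta$ be the set of minimum points of $I$.

\begin{lem}\label{ext}
We have $\Theta\subset(0,\infty)^2$. If $a_1\ne a_2$, then $\Theta$ is one point. If $a_1=a_2$, then $\Theta$ is one point of the diagonal for $H\le3/4$, and a pair of distinct points $(\theta_1,\theta_2)$, $(\theta_2,\theta_1)$ for $H>3/4$. The Hessian $\nabla^2I$ is positive definite on $\Theta$, except when $a_1=a_2$ and $H=3/4$. In that case its kernel is spanned by $(1,-1)$.
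\end{lem}

\begin{proof}
Write $t=(s(1-y),s(1+y))$, $Q=s^{2H}q(y)$ and $\kappa=(a_2-a_1)/a$. The function $q$ is even, positive and continuous on $[-1,1]$, and it is holomorphic in the unit disc. With $\sigma=s(1+\kappa y)$,
\begin{equation}\label{fact}
I=\frac{(1+a\sigma)^2}{2\sigma^{2H}}\cdot\frac{(1+\kappa y)^{2H}}{q(y)}.
\end{equation}
The first factor has a unique, nondegenerate minimum at $\sigma=H/(a(1-H))$. To study the second factor, differentiate \eqref{Q}:
\begin{equation}\label{dQ}
(\partial_1+\partial_2)Q=2H(t_1t_2)^H\big(t_1^{-1/2}+t_2^{-1/2}\big)^2.
\end{equation}
In terms of $q$ this says that
\[
P(y):=2Hq-yq'=4H\big[(1-y^2)^{H-1}+(1-y^2)^{H-1/2}\big].
\]
With $(x)_n=x(x+1)\cdots(x+n-1)$, it follows that $P=\sum_{n\ge0}P_ny^{2n}$ and
\begin{equation}\label{series}
q=\sum_{n\ge0}\frac{P_ny^{2n}}{2(H-n)},\qquad P_n=\frac{4H}{n!}\big[(1-H)_n+(\tfrac12-H)_n\big].
\end{equation}
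For $H\le1/2$ all $P_n$ are positive. For $H>1/2$ and $n\ge1$, the number $(\frac12-H)_n$ is negative, and $(1-H)_n/|(\frac12-H)_n|$ increases strictly to infinity. So in every case there is $n_0\ge1$ such that $P_n\le0$ for $1\le n<n_0$ and $P_n>0$ for $n\ge n_0$. Also $P_1=8H(\frac34-H)$, and $P_n>0$ for all $n\geq2$ if $H\le3/4$.

Put $\omega=-q'/P$. The logarithmic derivative of the second factor in \eqref{fact} is $(\kappa+\omega)P/((1+\kappa y)q)$. Since $1-y\omega=2Hq/P$ is positive and vanishes as $y\to\pm1$, we have $\omega\to\pm1$ there. As $|\kappa|<1$, the minimum is not attained at $y=\pm1$.

We claim that $\omega'(y)>0$ whenever $0<y<1$ and $\omega(y)\ge0$. Differentiation gives
\[
y\omega'=(2H-1)\omega+(1-y\omega)P'/P.
\]
By \eqref{series},
\[
P'+2(n_0-H)q'=\sum_{n\ge1}\frac{2n(n-n_0)}{n-H}P_ny^{2n-1}>0.
\]
Thus $P'>0$ wherever $\omega\ge0$, which proves the claim for $H\ge1/2$. Let $H<1/2$. From $q\ge4(1-y^2)^H$ we get $1-y\omega=2Hq/P>1-y^2$, and hence $\omega<y$. Also $P'/P\ge(1-2H)y/(1-y^2)$. Therefore $y\omega'>(1-2H)(y-\omega)>0$, and the claim is proved.

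Suppose that $\kappa\ne0$. Then $y=0$ is not a critical point, and comparison of $y$ with $-y$ shows that a minimum point has the sign of $-\kappa$. It solves $\omega(|y|)=|\kappa|$, and by the claim this root is unique and simple.

Suppose that $\kappa=0$, so that $q$ is to be maximized. For $H\le3/4$, \eqref{series} shows that $q$ decreases strictly on $[0,1]$ and that
\begin{equation}\label{qexp}
\frac{q(y)}4=
\begin{cases}
1-\dfrac{H(3/4-H)}{1-H}\,y^2+O(y^4),&H<3/4,\\[8pt]
1-\dfrac3{160}\,y^4+O(y^6),&H=3/4.
\end{cases}
\end{equation}
For $H>3/4$ the origin is a strict local minimum of $q$. The maxima are then at $\pm y_*$, where $y_*$ is a positive zero of $\omega$. By the claim this zero is unique and simple.
\end{proof}

For $\theta=(\theta_1,\theta_2)\in\Theta$ define
\begin{equation}\label{const}
\begin{gathered}
\mu=\frac{N(\theta)}{Q(\theta)},\qquad z=\mu(\theta_1^H+\theta_2^H),\qquad w_i=\frac{\theta_i^H}{\theta_1^H+\theta_2^H},\\
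\Delta_i=\frac{H\theta_i^{2H-2}}{4(1-H)}-\frac12\,\partial_i^2Q(\theta),\qquad h^\theta(t)=\mu\Cov(m(t),G(\theta)).
\end{gathered}
\end{equation}
The first term of $\Delta_i$ equals $\Var\partial_iG(\theta)$, so $\Delta_i=-\Cov(\partial_i^2G(\theta),G(\theta))$. Note that $z^2\le\mu^2Q(\theta)=2K$. By \eqref{dQ}, the equation $(\partial_1+\partial_2)I(\theta)=0$ can be written as
\begin{equation}\label{foc}
Hz^2\big(\theta_1^{-1/2}+\theta_2^{-1/2}\big)^2=\frac{a\mu}{w_1w_2}=:\vartheta.
\end{equation}

\begin{lem}\label{dom}
For $\theta\in\Theta$ there is $x^\theta\in(0,1)$ such that, for $i=1,2$, the function $g_i(\cdot\,;x^\theta,h^\theta)$ attains its minimum over $(0,\infty)$ only at $\theta_i$. The minimum equals $z$, and the second derivative there is $\mu\Delta_i/\theta_i^H>0$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
R(t):=N(t)-\mu\Cov(G(t),G(\theta))\ge N(t)\big(1-\sqrt{K/I(t)}\big)\ge0,
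\]
with equalities at $t=\theta$. If $R(t)=0$, then $t\in\Theta$ and $G(t)$ is a positive multiple of $G(\theta)$. This excludes the second point of $\Theta$, if there is one: at that point the nonzero term $m(t_2)-m(t_1)$ changes sign and the term with $\nu$ does not. So $\theta$ is the only zero of $R$. Lemma \ref{ext} gives $\partial_i^2I(\theta)>0$ in all cases, and hence $\mu\Delta_i=\partial_i^2R(\theta)>0$.

For every $x$ we have $R(t)=\sum_it_i^H[g_i(t_i;x,h^\theta)-z]$. Choose $x^\theta$ so that the first summand vanishes at $\theta_1$. Then the second vanishes at $\theta_2$, and the two summands equal $R(t_1,\theta_2)$ and $R(\theta_1,t_2)$. This gives the assertions about $g_i$. Letting $t_i\to0$, we get $x^\theta=R(0,\theta_2)>0$ and $1-x^\theta=R(\theta_1,0)>0$.
\end{proof}

\section{\bf Asymptotic analysis of the risks}

Take $\delta$ so small that every $\theta\in\Theta$ is interior to $T^2$ and satisfies $\delta^{H/2}<x^\theta<1-\delta^{H/2}$. We let $\eps\to0$ and assume that $S\ge e^{2K/\eps^2}$. All estimates are uniform in such $S$ and in the policies under consideration. A quantity is called \emph{negligible} if it is $o(\eps^ne^{-K/\eps^2})$ for every $n$. In expectations of functions of $h$ alone, $h$ has the law of $\eps m$.

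Let $z_i(x,h)=\min_Tg_i(\cdot\,;x,h)$. As functions of $x$, $z_1$ increases and $z_2$ decreases, both at rate at least $\delta^H$. They meet at one point $x(h)$, which is continuous in $h$, and $x(h^\theta)=x^\theta$. For every $x$, the ratio
\[
\rho(t;h)=\frac{N(t)+h(t_1)-h(t_2)}{t_1^H+t_2^H}
\]
is a weighted mean of $g_1(t_1)$ and $g_2(t_2)$. Hence the common value of $z_1$ and $z_2$ at $x(h)$ is $\zeta(h)=\min_{T^2}\rho(\cdot\,;h)$, and
\begin{equation}\label{minX}
\min(X_1,X_2)\le C\,\Pb\Big(\frac{\zeta(h)+\delta^H|x-x(h)|}\eps\Big)+e^{-2K/\eps^2}.
\end{equation}

\begin{lem}\label{loc}
There is $\eta=\eta(\eps)\ge\eps$ with $\eta\to0$ such that, for the sets $U_\theta=\{\|h-h^\theta\|<\eta\}$, the expectation $\E[\Pb(\zeta(h)/\eps);\,h\notin\bigcup_\theta U_\theta]$ is negligible.
\end{lem}

\begin{proof}
First fix $\eta>0$. The expectation is the probability that $(\eps m,\eps\nu)$ belongs to the closed set $\{(h,r):r\ge\zeta(h),\ h\notin\bigcup_\theta U_\theta\}$ in $C^2(T)\times\mathbb R$. By the generalized Schilder theorem \cite[Section 3.4]{DS}, this pair satisfies the large deviation principle with speed $\eps^{-2}$ and a rate function with compact level sets. The rate of $(h,r)$ is the least value of $\frac12\E Y^2$ over the elements $Y$ of the Gaussian space with $\Cov(m(\cdot),Y)=h$ and $\Cov(\nu,Y)=r$.

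If $r\ge\zeta(h)$, then $\Cov(G(t),Y)\ge N(t)$ for some $t\in T^2$, so $\frac12\E Y^2\ge I(t)\ge K$. Equality throughout forces $t=\theta\in\Theta$ and $Y=\mu G(\theta)$, that is, $h=h^\theta$. The infimum of the rate over our closed set is attained, so it exceeds $K$. The expectation is therefore at most $e^{-K/\eps^2-1/\eps}$ for small $\eps$. This remains true if $\eta\to0$ slowly enough.
\end{proof}

Put $\G_\theta=\{(x,h):h\in U_\theta,\ |x-x(h)|\le\eta\}$ and $\G=\bigcup_\theta\G_\theta$. If $\Theta$ has two points, their functions $h^\theta$ are opposite and nonzero, so this union is disjoint for small $\eps$.

On $\G_\theta$ the functions $g_i$ converge in $C^2(T)$, uniformly, to those of Lemma \ref{dom}. Laplace's method and the relation $\Pb(y)\sim\varphi(y)/y$ therefore give, uniformly on $\G_\theta$,
\begin{gather}
X_i\sim\frac{\eps^2}{\mu z}\sqrt{\frac{w_i}{\Delta_i}}\;e^{-z_i(x,h)^2/2\eps^2},\qquad\int_Tt^{-2H}\Pi_i\,dt\sim\theta_i^{-2H}X_i,\label{lap1}\\
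\frac{\eps^2F_i}{X_i}\to\frac\mu{w_i},\qquad\frac{\eps\Sigma_i}{X_i}\to z\sqrt{\frac{2H}{\theta_i}},\qquad\frac{b_i}{X_i}\to0.\label{lap2}
\end{gather}
The constant added in the definition of $X_i$ plays no role here, since $z^2\le2K$.

For a given $\theta$ define
\[
Y_i=\frac{j_iX_i}{w_i^2},\qquad D=\log\frac{Y_2}{Y_1},\qquad M=Y_1^{w_1}Y_2^{w_2},\qquad\Lambda(h)=M(x(h),h).
\]
By \eqref{lap2}, $\eps^2\partial_xD\to\mu/(w_1w_2)$ and $\eps^2\partial_x\log M\to0$ on $\G_\theta$. By \eqref{lap1}, $D(x(h),h)=O(1)$. Consequently
\begin{equation}\label{ML}
|\log(M/\Lambda)|\le o(1)(1+|D|)\quad\text{on }\G_\theta.
\end{equation}
Thus the operator can move $D$ but has almost no influence on $M$. The next lemma evaluates $\ell_\theta=\E[\Lambda(h);U_\theta]$, which does not depend on the policy. Let $O_\theta\subset T^2$ be fixed disjoint closed neighbourhoods of the points $\theta\in\Theta$.

\begin{lem}\label{mass}
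We have $\E\,\Pb(\zeta(h)/\eps)\le C\eps^{-2}e^{-K/\eps^2}$ and
\begin{equation}\label{ell}
\ell_\theta\sim\frac{\mu}{2\pi\sqrt{2K}}\Big(\prod_{i=1}^2j_i^{w_i}w_i^{-3w_i/2}\Delta_i^{(1-w_i)/2}\Big)\int_{O_\theta}e^{-I(t)/\eps^2}dt.
\end{equation}
In particular, negligible quantities are $o(\ell_\theta)$.
\end{lem}

\begin{proof}
Let $\Omega(h)=\int_{O_\theta}\Pb(\rho(t;h)/\eps)\,dt$. Since $\E\,\Pb(\rho(t;h)/\eps)=\Prob\{\eps G(t)\ge N(t)\}$,
\begin{equation}\label{EO}
\E\,\Omega=\int_{O_\theta}\Pb\Big(\frac{\sqrt{2I(t)}}\eps\Big)dt\sim\frac{\eps}{\sqrt{2\pi}\sqrt{2K}}\int_{O_\theta}e^{-I(t)/\eps^2}dt.
\end{equation}
The function $\rho(t;h^\theta)=z+R(t)/(t_1^H+t_2^H)$ has its only minimum at $\theta$. Its Hessian there is diagonal, with entries $\mu^2\Delta_i/z$. So Laplace's method and \eqref{lap1} give, uniformly on $U_\theta$,
\[
\Omega\sim\frac{\sqrt{2\pi}\,\eps^3e^{-\zeta^2/2\eps^2}}{z\mu^2\sqrt{\Delta_1\Delta_2}},\qquad
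\Lambda\sim\frac{\eps^2e^{-\zeta^2/2\eps^2}}{\mu z}\prod_{i=1}^2\big(j_iw_i^{-3/2}\Delta_i^{-1/2}\big)^{w_i}.
\]
In particular $\Pb(\zeta/\eps)\le C\eps^{-2}\Omega$ on $U_\theta$. Together with \eqref{EO} and Lemma \ref{loc}, this proves the first assertion.

Next, $\E[\Omega;h\notin U_\theta]$ is negligible. The part outside all the sets $U_{\theta'}$ is covered by Lemma \ref{loc}. On $U_{\theta'}$ with $\theta'\ne\theta$ we have $\rho\ge\zeta+c$ throughout $O_\theta$, and so $\Omega\le Ce^{-c/\eps^2}\Pb(\zeta/\eps)$. Now \eqref{ell} follows from \eqref{EO} and the asymptotic value of $\Lambda/\Omega$. The integral in \eqref{ell} is at least $c\eps^2e^{-K/\eps^2}$, which gives the last assertion.
\end{proof}

Call a policy \emph{efficient}, for the given $\eps$ and $S$, if $p_1+p_2\le\eps^{-5}e^{-K/\eps^2}$.

\begin{lem}\label{off}
For all policies, $\Eb[\min(X_1,X_2);\G^c]$ is negligible. For efficient policies and fixed $\beta\in(0,1)$, so are
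\[
\Eb\big[\min(X_1,X_2)^\beta\max(X_1,X_2)^{1-\beta};\G^c\big]\quad\text{and}\quad\Eb[\Lambda;\,h\in U_\theta,\ \G_\theta^c].
\]
\end{lem}

\begin{proof}
Let $h\in U_\theta$ and $|x-x(h)|>\eta\ge\eps$. By \eqref{minX},
\[
\min(X_1,X_2)\le Ce^{-c/\eps}\,\Pb(\zeta/\eps)+e^{-2K/\eps^2}.
\]
Together with \eqref{minX} for the other $h$ and Lemmas \ref{loc} and \ref{mass}, this proves the first assertion. For an efficient policy, Lemma \ref{rep} gives $\Eb X_i\le C\eps^{-5}e^{-K/\eps^2}$, and the second assertion follows by H\"older's inequality. For $(x,h)$ as above, the monotonicity of $X_i$ in $x$ and \eqref{lap1} at $x(h)\pm\eta$ give $\Lambda\le Ce^{-c/\eps}\max(X_1,X_2)$. This proves the third.
\end{proof}

Put $\alpha=v_2/a\in[0,1]$ and
\begin{align*}
k&=w_2\alpha e^{w_1D}+w_1(1-\alpha)e^{-w_2D},\\
k_+&=w_2\alpha(e^{w_1D}-1)_++w_1(1-\alpha)(e^{-w_2D}-1)_+.
\end{align*}
For a process $Y$ write $\langle Y\rangle=\Eb[MY;\G_\theta]$. Since $Y_2=Me^{w_1D}$ and $Y_1=Me^{-w_2D}$, \eqref{lap2} shows that
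\begin{equation}\label{cost}
\Eb[j_1v_1F_1+j_2v_2F_2;\G_\theta]=(1+o(1))\,\eps^{-2}a\mu\langle k\rangle.
\end{equation}

\begin{thm}\label{key}
For efficient policies and each $\theta\in\Theta$, we have $\langle1\rangle\le C(\ell_\theta+\langle k\rangle)$ and
\begin{equation}\label{main}
\langle k\rangle=w_1w_2\ell_\theta+\langle k_+\rangle+o(\ell_\theta+\langle k\rangle).
\end{equation}
\end{thm}

\begin{proof}
Let $\gamma=\frac12\min(w_1,w_2)$. For $\psi\in C^2(\mathbb R)$ with $|\psi|+|\psi'|+|\psi''|\le C\cosh\gamma y$, put $\mathcal A\psi=\psi''(D)+(\alpha-w_1)\psi'(D)$. We first prove that
\begin{equation}\label{bar}
\langle\mathcal A\psi\rangle=o(\langle\cosh\gamma D\rangle)+o(\ell_\theta).
\end{equation}

The function $M\psi(D)$ is homogeneous of degree one in $(X_1,X_2)$. By \eqref{dX} and It\^o's formula, its drift is $M$ times
\begin{multline*}
\frac{v_1F_1+b_1}{X_1}(w_1\psi-\psi')+\frac{v_2F_2+b_2}{X_2}(w_2\psi+\psi')\\
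+\frac12\Big(\frac{\Sigma_1}{X_1}+\frac{\Sigma_2}{X_2}\Big)^2\big[\psi''+(w_2-w_1)\psi'-w_1w_2\psi\big].
\end{multline*}
By \eqref{lap2} and \eqref{foc}, on $\G_\theta$ the three coefficients, multiplied by $\eps^2$, equal $\vartheta w_2(1-\alpha)$, $\vartheta w_1\alpha$ and $\vartheta$ up to $o(1)$. The terms with $\psi$ cancel, and the drift on $\G_\theta$ is
\[
\eps^{-2}\vartheta M\big[\mathcal A\psi+o(1)\cosh\gamma D\big].
\]

Everywhere we have
\begin{equation}\label{Mcosh}
M\cosh\gamma D\le C\min(X_1,X_2)^\gamma\max(X_1,X_2)^{1-\gamma}\le C.
\end{equation}
Since $\|m\|$ has a Gaussian tail bound, we can fix $R_0$ so that $\E[1+\|h\|;\|h\|>R_0]\le e^{-4K/\eps^2}$ for small $\eps$. The drift never exceeds $Ce^{2K/\eps^2}$ in absolute value, so the set $\{\|h\|>R_0\}$ contributes a negligible amount to its mean. On $\G^c\cap\{\|h\|\le R_0\}$ the drift is bounded by $C\eps^{-2}M\cosh\gamma D$, by \eqref{crude}. This contribution is negligible by \eqref{Mcosh} and Lemma \ref{off}. The process $M\psi(D)$ is bounded and, for fixed $\eps$, so is its diffusion coefficient. Hence the mean of its drift under $\Eb$ is $O(1/S)$, which is negligible. This proves \eqref{bar} when $\Theta$ is one point.

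If $\Theta=\{\theta,\theta'\}$, we must remove the contribution of $\G_{\theta'}$. The process $\Xi=h_\tau(\theta_2)-h_\tau(\theta_1)$ satisfies
\[
d\Xi=\big[h_\tau'(\theta_2)-h_\tau'(\theta_1)\big]d\tau+\eps\sqrt{2H}\big(\theta_2^{H-1/2}-\theta_1^{H-1/2}\big)dW.
\]
Its values at $h^\theta$ and $h^{\theta'}$ are $\pm\mu\Var(m(\theta_2)-m(\theta_1))\neq0$. Take a smooth, compactly supported $\chi$ equal to $1$ near the first value and to $0$ near the second, and repeat the argument with $\chi(\Xi)M\psi(D)$. The drift is unchanged on $\G_\theta$ and vanishes on $\G_{\theta'}$. Elsewhere the new terms are bounded by $C(1+\|h\|)M\cosh\gamma D$, so they are negligible as before. Thus \eqref{bar} holds in all cases.

By \eqref{ML}, $|1-\Lambda/M|\le o(1)\cosh\gamma D$ on $\G_\theta$. With Lemma \ref{off} this gives
\begin{equation}\label{one}
\langle1\rangle=\ell_\theta+o(\ell_\theta)+o(\langle\cosh\gamma D\rangle).
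\end{equation}
Now take $\psi(y)=\cosh\gamma y$. For $D\ge0$ we have $\sinh\gamma D\ge\cosh\gamma D-1$ and $\alpha\sinh\gamma D\le k/w_2$. Hence
\[
\mathcal A\psi\le-\gamma^2\cosh\gamma D+C(1+k).
\]
The same holds for $D\le0$, because $\alpha-w_1=w_2-(1-\alpha)$. From \eqref{bar} and \eqref{one} we obtain
\begin{equation}\label{tight}
\langle1\rangle\le\langle\cosh\gamma D\rangle\le C(\ell_\theta+\langle k\rangle).
\end{equation}

Finally, take $\psi$ with $\psi(0)=0$ and
\[
\psi'(y)=w_1e^{-w_2y}-w_2\quad(y\ge0),\qquad\psi'(y)=w_1-w_2e^{w_1y}\quad(y\le0).
\]
This function is $C^2$, with bounded first and second derivatives. Substitution gives the identity
\[
\mathcal A\psi+k=w_1w_2+k_+.
\]
Applying \eqref{bar}, \eqref{one} and \eqref{tight}, we arrive at \eqref{main}.
\end{proof}

\section{\bf Solution of the control problem}

We first define the release rule, in the units of Section 2. Let $\xi_0(h)$ be the root $x$ of
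\begin{equation}\label{rule}
j_1\int_T\Pb\Big(\frac{g_1(t;x,h)}\eps\Big)\frac{dt}{t^{2H}}=j_2\int_T\Pb\Big(\frac{g_2(t;x,h)}\eps\Big)\frac{dt}{t^{2H}}.
\end{equation}
By monotonicity in $x$, the root exists, is unique and is continuous in $h$. Let $\xi(h)$ be the point of $[\delta^{H/2},1-\delta^{H/2}]$ nearest to $\xi_0(h)$. The \emph{forecast rule} $u^*$ is
\[
u^*(\tau)=a_2\ \text{ if }Z(\tau)>\xi(h_\tau),\qquad u^*(\tau)=-a_1\ \text{ if }Z(\tau)<\xi(h_\tau),
\]
with $u^*\in[-a_1,a_2]$ in the case of equality. For each path, a solution is obtained by Lipschitz approximation of the step function and the Arzel\`a--Ascoli theorem. It is unique, because the squared difference of two solutions cannot increase. Uniqueness on every finite time interval makes it adapted. Note that the release is minimal during a drought and maximal during a flood.

With the constants \eqref{const}, put
\[
c(\theta)=\frac{(a_1+a_2)\mu^2}{\sqrt{2K}}\prod_{i=1}^2j_i^{w_i}\,w_i^{1-3w_i/2}\,\Delta_i^{(1-w_i)/2}.
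\]

\begin{thm}\label{T1}
Let $H\in(0,1)$ and $a_1,a_2,j_1,j_2>0$ be fixed, and let $\delta>0$ be fixed and sufficiently small. Then $J(u^*)\sim J^*(L)$ as $L\to\infty$. Except in the case $a_1=a_2$, $H=3/4$,
\begin{equation}\label{A}
J^*(L)\sim A\,e^{-KL^{2-2H}},\qquad A=\sum_{\theta\in\Theta}\frac{c(\theta)}{\sqrt{\det\nabla^2I(\theta)}}.
\end{equation}
If $a_1\ne a_2$, the sum has one term. If $a_1=a_2$, there are three regimes.

$\bullet$ If $H<3/4$, then
\[
K=\frac{(a_1+a_2)^{2H}}{8H^{2H}(1-H)^{2-2H}},\qquad A=\sqrt{\frac{j_1j_2H(1-H)}{3/4-H}}.
\]

$\bullet$ If $H=3/4$, then $K$ is given by the same formula, and
\[
J^*(L)\sim\frac32\,\Gamma\Big(\frac54\Big)\sqrt{\frac{j_1j_2}\pi}\Big(\frac{160K}3\Big)^{1/4}L^{1/8}e^{-K\sqrt L}.
\]

$\bullet$ If $H>3/4$, then $K$ is strictly less than the value given by that formula, and the sum in \eqref{A} has two terms.
\end{thm}

\begin{proof}
Put $\Psi(\eps)=\sum_\theta\eps^{-2}a\mu w_1w_2\ell_\theta$. By Lemma \ref{mass},
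\begin{equation}\label{Psi}
\Psi(\eps)\sim\sum_{\theta\in\Theta}\frac{c(\theta)}{2\pi\eps^2}\int_{O_\theta}e^{-I(t)/\eps^2}dt\le C\eps^{-2}e^{-K/\eps^2}.
\end{equation}

\emph{Lower bound.} Let $S\ge e^{2K/\eps^2}$. If a policy is not efficient, then $j_1p_1+j_2p_2\ge\Psi(\eps)$ for small $\eps$. If it is efficient, then \eqref{pi}, \eqref{cost} and \eqref{main}, with $k_+\ge0$, give $j_1p_1+j_2p_2\ge(1-o(1))\Psi(\eps)$. The estimates are uniform in $S$ and in the policy, so $J^*(L)\ge(1-o(1))\Psi(\eps)$.

\emph{Upper bound.} We estimate $p_2$ under $u^*$ by \eqref{pi}; the argument for $p_1$ is symmetric. If $v_2>0$, then $Z\le\xi(h)$. This implies that $Z\le1-\delta^{H/2}$, and also that $Z\le\delta^{H/2}$ or $Z\le\xi_0(h)$.

By the first of these facts and \eqref{chern}, the horizons $t\notin T$ contribute at most
\[
\int_{(0,\infty)\setminus T}\frac a{\eps t^H}\exp\Big\{-\frac{(\delta^{H/2}+a_2t)^2}{2V\eps^2t^{2H}}\Big\}dt.
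\]
On this set $(\delta^{H/2}+a_2t)^2t^{-2H}\ge\min(\delta^{-H},a_2^2\delta^{2H-2})$, and the left side grows like a power at $0$ and at $\infty$. The integral is therefore negligible if $\delta$ is small.

For $t\in T$ consider first the event $Z\le\delta^{H/2}$. By Lemma \ref{ext},
\[
\min_{t>0}\frac{(1+a_2t)^2}{2Vt^{2H}}=\min_{t>0}I(0,t)>K.
\]
The inequality persists when $1+a_2t$ is replaced by $1-\delta^{H/2}+a_2t$ with small $\delta$. So by \eqref{chern} this event also contributes a negligible amount.

On the event $Z\le\xi_0(h)$, \eqref{rule} gives $X_2\le CX_1$, and hence $F_2\le C\eps^{-2}\min(X_1,X_2)$. By \eqref{minX} and Lemma \ref{mass}, it follows that $p_i\le C\eps^{-4}e^{-K/\eps^2}$. Thus $u^*$ is efficient for small $\eps$. By Lemma \ref{off} the part outside $\G$ is negligible, so that
\[
j_1p_1+j_2p_2\le\sum_\theta\Eb[j_1v_1F_1+j_2v_2F_2;\G_\theta]+o(\Psi(\eps)).
\]

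On $\G_\theta$ we have $\delta^{H/2}<Z<1-\delta^{H/2}$. There $\alpha>0$ implies $Z\le\xi_0(h)$, which gives $D\le o(1)$ by \eqref{rule} and \eqref{lap1}. In the same way $\alpha<1$ implies $D\ge-o(1)$. Hence $k_+=o(1)$ on $\G_\theta$, and Theorem \ref{key} gives $\langle k\rangle\sim w_1w_2\ell_\theta$. By \eqref{cost}, $J(u^*)\le(1+o(1))\Psi(\eps)$.

\emph{The constants.} We have shown that $J(u^*)\sim J^*(L)\sim\Psi(\eps)$. Lemma \ref{ext} and Laplace's method in \eqref{Psi} give \eqref{A}. Let $a_1=a_2$. By \eqref{fact}, the minimum of $I$ on the diagonal is the stated closed form, and for $H>3/4$ the minimum points are off the diagonal. For $H\le3/4$ we have $\theta=(s_0,s_0)$ with $s_0=H/(a(1-H))$, and
\[
w_i=\frac12,\qquad\mu^2=\frac K{2s_0^{2H}},\qquad\Delta_i=2H(1-H)s_0^{2H-2}.
\]
Hence $c(\theta)=KHs_0^{-2}\sqrt{j_1j_2H(1-H)}$. In the coordinates $(s,y)$ we have $dt=2s\,ds\,dy$ and $\partial_s^2I(\theta)=2KH(1-H)/s_0^2$. Integration over $s$ gives
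\[
\Psi(\eps)\sim\frac H\eps\sqrt{\frac{j_1j_2K}\pi}\int_{-1}^1\exp\Big\{-\frac{4K}{q(y)\eps^2}\Big\}dy.
\]
The two explicit formulas now follow from \eqref{qexp}.
\end{proof}

Call a policy \emph{monotone} if each $Z(\tau)$ is a measurable function of the path of $B$ that does not decrease when a continuous nondecreasing function vanishing at $0$ is added to the path. In other words, additional inflow never lowers the level. Every rule $u=\varrho(Z)$ with $\varrho$ nondecreasing (with jumps filled in as above) or Lipschitz is monotone. To see this, compare the two solutions on an interval where their order is reversed, using Gronwall's inequality in the Lipschitz case. The function $\varrho$ may depend on $L$.

\begin{thm}\label{T2}
Let $H>1/2$, and let $J^{\rm mon}(L)$ be the infimum of $J$ over monotone policies. Then $\log J^{\rm mon}(L)\sim-K_0L^{2-2H}$, where
\[
K_0=\frac{\big(a_1^{-H/(1-H)}+a_2^{-H/(1-H)}\big)^{2H-2}}{2VH^{2H}(1-H)^{2-2H}}<K.
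\]
If $a_1=a_2$ and $H\le3/4$, then $K=VK_0$.
\end{thm}

\begin{proof}
Choose $x_0\in(0,1)$ so that the minima of $g_1(\cdot\,;x_0,0)$ and $g_2(\cdot\,;x_0,0)$ over $(0,\infty)$ agree. Direct calculation shows that their common value is $\sqrt{2VK_0}$. Let $t_1$ and $t_2$ be the minimum points. For the rule with the constant threshold $x_0$, \eqref{pi} and \eqref{chern} give $J\le e^{-(K_0+o(1))/\eps^2}$.

Consider any monotone policy. Put $Y=B(\tau+t_2)-B(\tau)$ and write $B=B^\circ+Yf$, where $f(\cdot)=\Cov(B(\cdot),Y)/\Var Y$ and $B^\circ$ is independent of $Y$. Since $H>1/2$, the function $f$ is nondecreasing. So, given $B^\circ$, the level $Z(\tau)$ is nondecreasing in $Y$. Nondecreasing functions of $Y$ are nonnegatively correlated, and hence
\begin{align*}
\Prob\{Z(\tau+t_2)>1\}&\ge\Prob\{Z(\tau)\ge x_0,\ \eps Y>1-x_0+a_2t_2\}\\
&\ge\Prob\{Z(\tau)\ge x_0\}\,\Pb(\sqrt{2K_0}/\eps).
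\end{align*}
Similarly $\Prob\{Z(\tau+t_1)\le0\}\ge\Prob\{Z(\tau)\le x_0\}\Pb(\sqrt{2K_0}/\eps)$. Adding and averaging, we get $J\ge\min(j_1,j_2)\Pb(\sqrt{2K_0}/\eps)$.

Finally, let $\theta\in\Theta$. The variables $m(\theta_1)$ and $m(\theta_2)$ are positively correlated, so $Q(\theta)<V(\theta_1^H+\theta_2^H)^2$. Therefore $\sqrt{2VK_0}\le\rho(\theta;0)<\sqrt{2VK}$. The last assertion follows by comparing the formulas for $K$ and $K_0$.
\end{proof}

Our last theorem concerns non-Gaussian inflows. It is stated in the original units and in discrete time. Let $e_n$, $n\in\mathbb Z$, be independent and identically distributed, with mean $0$, variance $1$ and a moment generating function that is finite near $0$. Let
\[
Z_{n+1}=Z_n+\sum_{l\ge0}c_le_{n+1-l}-u_n,\qquad c_l\sim\sqrt{2H}\,(H-\tfrac12)\,l^{H-3/2},
\]
where $Z_0\in[0,L]$, and $u_n\in[-a_1,a_2]$ is a function of $(e_l)_{l\le n}$. Define $J^*(L)$ as before, with sums in place of integrals.

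\begin{thm}\label{T3}
In this model, for $1/2<H<1$, we have $\log J^*(L)\sim-KL^{2-2H}$.
\end{thm}

\begin{proof}
Write the sum of the $t$ inflows after time $n$ as $m_n(t)+r_n(t)$, where $m_n(t)$ contains the $e_l$ with $l\le n$. The coefficients of both terms are $O(t^{H-1/2})$. Comparison of sums with integrals gives $\Var r_n(t)\sim t^{2H}$ and $\Var(m_n(t)+r_n(t))\sim Vt^{2H}$. It also gives, uniformly for $t_1,t_2$ in $T_L=LT\cap\mathbb Z$,
\[
\Var\big(m_n(t_2)-m_n(t_1)\big)=Q(t_1,t_2)-(t_1^H+t_2^H)^2+o(L^{2H}).
\]

We use the following standard estimate (compare \cite{GS}). Let $Y$ be a linear form in the $e_l$ with coefficients $O(L^{H-1/2})$ and variance $(v+o(1))L^{2H}$, $v>0$. The coefficients of $L^{1-2H}Y$ tend to zero, so $\log\E\exp(sL^{1-2H}Y)=(vs^2/2+o(1))L^{2-2H}$ for each real $s$. By the G\"artner--Ellis theorem \cite{DZ},
\begin{equation}\label{md}
\log\Prob\{Y>yL\}\sim-\frac{y^2}{2v}L^{2-2H},\qquad y>0.
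\end{equation}
The upper bound is Chernoff's inequality, and it is uniform for $y$ and $v$ in compact subsets of $(0,\infty)$.

For the lower bound on $J^*$, take $\theta\in\Theta$, $t_i=\lfloor\theta_iL\rfloor$ and $d^2=Q(\theta)-(\theta_1^H+\theta_2^H)^2$. The event $m_n(t_2)-m_n(t_1)\ge\mu d^2L$ has probability $\exp\{-(\mu^2d^2/2+o(1))L^{2-2H}\}$; it is certain if $\theta_1=\theta_2$. On this event the two margins
\[
Z_n+a_1t_1+m_n(t_1),\qquad L-Z_n+a_2t_2-m_n(t_2)
\]
add up to at most $z(\theta_1^H+\theta_2^H)L$. So for some $i$ the $i$th margin is at most $z\theta_i^HL$. Under any policy, damage then occurs at time $n+t_i$ if $(-1)^ir_n(t_i)>z\theta_i^HL$. The conditional probability of this is $\exp\{-(z^2/2+o(1))L^{2-2H}\}$. Since $\mu^2d^2+z^2=2K$, averaging over $n$ gives the lower bound.

For the upper bound, let $x_n$ be the level at which the two margins, divided by $t^H$ and minimized over $t\in T_L$, are equal. As in Section 4, their common value is
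\[
\zeta_n=\min_{t_1,t_2\in T_L}\frac{L+a_1t_1+a_2t_2+m_n(t_1)-m_n(t_2)}{t_1^H+t_2^H}.
\]
Let $\xi_n$ be the point of $[\delta^{H/2}L,(1-\delta^{H/2})L]$ nearest to $x_n$. Take $u_n=a_2$ if $Z_n>\xi_n$, and $u_n=-a_1$ otherwise. Considering the last $n<s$ with $Z_n\le\xi_n$ and using stationarity, we obtain
\[
\limsup_{s\to\infty}\Prob\{Z_s>L\}\le\sum_{t\ge1}\Prob\{\xi_0+a+m_0(t)+r_0(t)>L+a_2t\}.
\]
If there is no such $n$, then $m_0(s)+r_0(s)>a_2s$, and the probability of this tends to zero.

Chernoff's inequality gives $\Prob\{m_0(t)+r_0(t)>y\}\le\exp\{-c\min(y^2t^{-2H},yt^{1/2-H})\}$ for $y>0$. Since $\xi_0\le(1-\delta^{H/2})L$, the terms with $t\notin T_L$ add up to at most $e^{-KL^{2-2H}}$ for small $\delta$ and large $L$. For $t\in T_L$, the event $\xi_0=\delta^{H/2}L$ contributes no more than this, by \eqref{md} and $\min_tI(0,t)>K$. Otherwise $\xi_0\le x_0$, and the event in the sum implies $r_0(t)+a>t^H\zeta_0$. Then, for some $t_1,t_2\in T_L$,
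\[
m_0(t_2)-m_0(t_1)+(t_1^H+t_2^H)t^{-H}r_0(t)>L+a_1t_1+a_2t_2-C.
\]
The left side has variance $Q(t_1,t_2)+o(L^{2H})$. By \eqref{md}, each of these $O(L^3)$ events has probability at most $\exp\{-(K-o(1))L^{2-2H}\}$. Droughts are treated in the same way.
\end{proof}

\section{\bf Concluding remarks}

For $H=1/2$ the forecast vanishes, and Theorem \ref{T1} gives $K=2a_1a_2/a$ and $A=j_1^{a_2/a}j_2^{a_1/a}$. This agrees with the cost of the best constant threshold, which can be computed from its two-sided exponential stationary law.

For $H>1/2$ the forecast changes the exponent. For instance, if $a_1=a_2$ and $H=3/4$, then $K/K_0=V\approx1.31$. A dam run by a monotone policy must then be asymptotically $V^2\approx1.72$ times larger to be as reliable as one run by the forecast rule.

The transition in the symmetric case has the following meaning. For $H\le3/4$ we have $h^\theta=0$ and $\theta_1=\theta_2$, so the dangerous droughts and floods follow an unexceptional past and take equally long to develop. For $H>3/4$ they follow an exceptionally wet or dry period, and their durations differ.

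We have not treated reflection at the critical levels, and for non-Gaussian inflows we have found only the exponent. The exact asymptotics in these two settings are left open.

\begin{thebibliography}{99}

\bibitem{AH} \textsc{Abdel-Hameed, M.} (2000). Optimal control of a dam using $P^M_{\lambda,\tau}$ policies and penalty cost when the input process is a compound Poisson process with positive drift. \emph{Journal of Applied Probability}, 37, 408--416.

\bibitem{A1} \textsc{Abramov, V.M.} (2007). Optimal control of a large dam. \emph{Journal of Applied Probability}, 44, 249--258. arXiv:math/0512118.

\bibitem{A2} \textsc{Abramov, V.M.} (2007). Optimal control of a large dam, taking into account the water costs. arXiv:math/0701458.

\bibitem{A3} \textsc{Abramov, V.M.} (2018). Optimal control of a large dam with compound Poisson input and costs depending on water levels. arXiv:1811.03445.

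\bibitem{Au} \textsc{Autran, A.} (2026). Singular tracking of fractional Brownian motion under proportional costs. arXiv:2611.01727.

\bibitem{BSW} \textsc{Bene\v s, V.E., Shepp, L.A. and Witsenhausen, H.S.} (1980). Some solvable stochastic control problems. \emph{Stochastics}, 4, 39--83.

\bibitem{CRT} \textsc{Cai, J., Rosenbaum, M. and Tankov, P.} (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Annals of Applied Probability}, 27, 2455--2514.

\bibitem{DZ} \textsc{Dembo, A. and Zeitouni, O.} (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, New York.

\bibitem{DS} \textsc{Deuschel, J.-D. and Stroock, D.W.} (1989). \emph{Large Deviations}. Academic Press, Boston.

\bibitem{DO} \textsc{Duffield, N.G. and O'Connell, N.} (1995). Large deviations and overflow probabilities for the general single-server queue, with applications. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 118, 363--374.

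\bibitem{DP} \textsc{Duncan, T.E. and Pasik-Duncan, B.} (2013). Linear-quadratic fractional Gaussian control. \emph{SIAM Journal on Control and Optimization}, 51, 4504--4519.

\bibitem{Fa} \textsc{Faddy, M.J.} (1974). Optimal control of finite dams: discrete (2-stage) output procedure. \emph{Journal of Applied Probability}, 11, 111--121.

\bibitem{GRW} \textsc{Ghosh, A.P., Roitershtein, A. and Weerasinghe, A.} (2010). Optimal control of a stochastic processing system driven by a fractional Brownian motion input. \emph{Advances in Applied Probability}, 42, 183--209.

\bibitem{GS} \textsc{Ghosh, S. and Samorodnitsky, G.} (2009). The effect of memory on functional large deviations of infinite moving average processes. \emph{Stochastic Processes and their Applications}, 119, 534--561.

\bibitem{GN} \textsc{Gripenberg, G. and Norros, I.} (1996). On the prediction of fractional Brownian motion. \emph{Journal of Applied Probability}, 33, 400--410.

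\bibitem{Hu} \textsc{Hurst, H.E.} (1951). Long-term storage capacity of reservoirs. \emph{Transactions of the American Society of Civil Engineers}, 116, 770--799.

\bibitem{HP} \textsc{H\"usler, J. and Piterbarg, V.} (1999). Extremes of a certain class of Gaussian processes. \emph{Stochastic Processes and their Applications}, 83, 257--271.

\bibitem{MV} \textsc{Mandelbrot, B.B. and Van Ness, J.W.} (1968). Fractional Brownian motions, fractional noises and applications. \emph{SIAM Review}, 10, 422--437.

\bibitem{No} \textsc{Norros, I.} (1994). A storage model with self-similar input. \emph{Queueing Systems}, 16, 387--396.

\bibitem{Pi} \textsc{Picard, J.} (2011). Representation formulae for the fractional Brownian motion. \emph{S\'eminaire de Probabilit\'es XLIII}, Springer, 3--70.

\bibitem{TP} \textsc{Tuan, T. and Park, K.} (1999). Multiple time scale congestion control for self-similar network traffic. \emph{Performance Evaluation}, 36--37, 359--386.

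\bibitem{VZ} \textsc{Viens, F. and Zhang, J.} (2019). A martingale approach for fractional Brownian motions and related path dependent PDEs. \emph{Annals of Applied Probability}, 29, 3489--3540.

\bibitem{Zu} \textsc{Zuckerman, D.} (1977). Two-stage output procedure of a finite dam. \emph{Journal of Applied Probability}, 14, 421--425.

\end{thebibliography}

\end{document}
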